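\documentclass[aps,prd,notitlepage,nofootinbib,eqsecnum,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{cond}{Condition}[section]
\newtheorem{alg}{Algorithm}[section]
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\CO}{\mathcal{O}}

\begin{document}
\title{A short proof that quantum Gibbs states can be learned locally and efficiently}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Anshu and Nguyen proved that every coefficient of an $n$-qubit lattice Hamiltonian can be learned to error $\epsilon$ from $\widetilde{\CO}(e^{\poly(\beta)}/\beta^2\epsilon^2)\log n$ copies of its Gibbs state, in time nearly linear in $n$, at any inverse temperature $\beta$. We give a short, self-contained proof. Green's formula on a strip shows that a certain local Hadamard test points, on average, from the true coefficients towards the current guess. The three-lines theorem bounds this signal from below, and the regret bound of gradient descent turns it into an algorithm. The proof needs no Lindbladian, no decomposition into Bohr frequencies, no covering net, and no estimate of how the test varies with the guess. It applies unchanged to every interaction graph of bounded degree, where it reduces the dependence on $1/\epsilon$ in their theorem from exponential to polynomial.
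\end{abstract}

\maketitle

\section{Introduction}

A many-body system in thermal equilibrium carries a record of its own interactions, and Hamiltonian learning asks how cheaply that record can be read. The learner receives independent copies of the Gibbs state
\[
\rho=\frac{e^{-\beta H}}{\tr e^{-\beta H}},\qquad H=\sum_{\gamma\in\Gamma}h_\gamma P_\gamma,\qquad h_\gamma\in[-1,1],
\]
on $n$ qubits. The inverse temperature $\beta>0$ and the Pauli strings $P_\gamma$ are known, and the task is to estimate every $h_\gamma$.

Polynomially many copies suffice on lattices~\cite{AAKS}, the optimal cost is known at high temperature~\cite{HKT}, and polynomial time is possible at every fixed temperature~\cite{BLMT,Nar}. Chen, Anshu and Nguyen~\cite{CAN} then reached nearly optimal cost on lattices at all temperatures. Their proof decomposes operators in the Bohr frequencies of two Hamiltonians at once, and solves a min--max problem over two covering nets. The later proofs of Bergamaschi~\cite{Ber} and Yang~\cite{Yang} have a clear physical meaning, but rest on the construction, entropy production, continuity and simulation of a quantum Gibbs sampler. This leaves a question about method:
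\begin{center}
\textit{How little does one need to know about a Gibbs state in order to learn it efficiently?}
\end{center}

We show that two elementary matrix inequalities and a Lieb--Robinson bound are enough. A single algorithm gives both main theorems of~\cite{CAN}. Throughout, $b=\max\{1,\beta\}$ and $\epsilon,\delta\in(0,1/2]$. The geometric terms are defined in Section~\ref{sec:graphs}.

\begin{thm}[Learning on graphs of bounded degree]\label{thm:graph}
Suppose that the $P_\gamma$ have constant weight and that their interaction graph has constant degree. For every $\beta>0$, all the $h_\gamma$ can be estimated within $\epsilon$, with probability at least $1-\delta$, from
\[
S=\frac{e^{\CO(b^3)}}{\beta^2\,\epsilon^{\CO(b)}}\,\log\frac n\delta\quad\text{copies of $\rho$, in time }\CO(nS).
\]
\end{thm}

The factor multiplying $\log(n/\delta)$ is at most $\exp\CO(b^3(1+1/\beta\epsilon))$. So this contains \cite[Theorem~I.1]{CAN}, where the factor is $2^{\poly(1/\beta\epsilon)2^{\CO(\beta^4)}}$.

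\begin{thm}[Learning on $D$-dimensional lattices]\label{thm:lattice}
If $H$ is also $D$-dimensional, the same guarantee holds with
\[
S=\frac{e^{\CO(b^2)}}{\beta^2\epsilon^2}\,\poly\Big(\log\frac1\epsilon\Big)\log\frac n\delta\quad\text{copies of $\rho$, in time }\CO(nS).
\]
\end{thm}

This is \cite[Theorem~I.2]{CAN}, with an explicit quadratic for their $\poly(\beta)$. In both theorems each measurement acts on a ball of radius $\CO(b^3+b\log(1/\epsilon))$ in a single copy. Changing one kernel improves $e^{\CO(b^2)}$ to Yang's $e^{\CO(b)}$ (Corollary~\ref{cor:linear}). This should be compared with the lower bound $\Omega(e^\beta\beta^{-2}\epsilon^{-2}\log(n/\delta))$ of~\cite{HKT}.

\subsection{The protocol and main ideas}

Absorb $\beta$ into $H$, and let $G=\sum_\gamma g_\gamma P_\gamma$ be a guess. To learn $h_a$, choose a single-qubit Pauli $A$ that anticommutes with $P_a$. Smooth its trajectory $e^{iGt}Ae^{-iGt}$ with a narrow Gaussian, so that it extends to an entire function $B(z)$.

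\medskip\noindent\textbf{A test with a sign.} Consider
\[
F(z)=\rho^{1/4+iz}B(z)\rho^{1/4-iz},\qquad |\im z|\le 1/4 .
\]
Its derivative has the same form, with $i[G-H,B(z)]$ in the middle. Green's formula turns a weighted area integral of $\|F'\|_2^2$ into a boundary integral of $\tr[F^\dagger F']$. On the boundary the fractional powers merge into a single $\rho$, so this integral is an expectation value. It is also linear in $G-H$. We thus obtain a measurable vector $Q(g)$ with
\[
\langle g-h,Q(g)\rangle\ \ge\ \tfrac18\big\|\rho^{1/4}[G-H,B(0)]\rho^{1/4}\big\|_2^2 .
\]

\noindent\textbf{The signal is not small.} The commutator on the right is close to $[G-H,A]$, which has $2(g_a-h_a)$ as a Pauli coefficient. If the terms of $H$ near $a$ were absent, $\rho$ would be maximally mixed there, and Pauli orthogonality would give a lower bound. The three-lines theorem shows that restoring these terms costs a factor $e^{-\CO(b)}$.

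\medskip\noindent\textbf{A sign is enough.} Each term $a$ runs its own noisy descent along $-Q$ on a ball around $a$. The regret bound of online gradient descent holds for arbitrary vectors, so we need no regularity of $Q$. It shows that most iterates have a good $a$-th coordinate. Taking their median halves the error, and we repeat.

\subsection{Prior work}

\begin{table}[h]
\centering\small
\begin{tabular}{llcll}
\toprule
 & Source of identifiability & Continuity in the guess & Optimization & Measurement\\
\midrule
\cite{CAN} & double Bohr decomposition & used & min--max over nets & block encoding\\
\cite{Ber} & Fisher information of a sampler & used & enumeration & Lindblad evolution\\
\cite{Yang} & Fisher information of a sampler & used & global descent & Lindblad evolution\\
Here & Green's formula & not used & local descent & Hadamard test\\
\bottomrule
\end{tabular}
\caption{Ingredients of four proofs of nearly optimal learning on lattices.}
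\end{table}

Several ideas in this paper come from these works. Halving the error in rounds, and measuring distant balls on the same copy, are from~\cite{CAN}. Pairing a test with $G-H$ to obtain a positive integral of squared commutators is the principle of Bergamaschi's stationarity test~\cite{Ber}. There it follows from a formula of Bergamaschi, Chen and Vazirani~\cite{BCV} for the entropy production of the sampler of~\cite{CKG}. Lemma~\ref{lem:green}, a weighted area formula of Littlewood--Paley type, replaces both the sampler and that formula.

The closest work is Yang's~\cite{Yang}. It already uses projected stochastic gradient descent. It also observes that a filter of fixed bandwidth preserves the commutator in operator norm, and that the filtered commutator can then be transferred to the KMS norm at cost $e^{\CO(\beta)}$. Steps~2 and~3 of Lemma~\ref{lem:drift} follow the same plan. Our transfer, Lemma~\ref{lem:compare}, takes the place of the faithfulness estimates of~\cite{AAKS,CAN,WYC,Yang}. Yang's descent runs on the whole lattice and is analyzed through a Lipschitz bound and a light cone for the iteration; the regret argument needs neither.

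The regret bound is Zinkevich's~\cite{Zin}, and restarting on shrinking domains is familiar in stochastic optimization~\cite{HK}. Klivans and Meka~\cite{KM} used online learning for classical Gibbs distributions. Gaussian smoothing is the textbook way to produce entire elements for a dynamics~\cite{BR}.

\subsection{Discussion and open problems}

The papers \cite{Ber,WYC,Yang} also treat metastable states, and \cite{Ber} learns the interaction graph. We address neither problem. Their learning guarantees concern lattices, while those of \cite{BLMT,Nar} on general graphs use $\poly(n)$ copies. We are not aware of an earlier bound that is logarithmic in $n$ and polynomial in $1/\epsilon$ on all bounded-degree graphs at all temperatures. Our argument leaves two questions.
\begin{itemize}
\item \textbf{Precision on expanders.} Can $\epsilon^{-\CO(b)}$ in Theorem~\ref{thm:graph} be lowered to $\epsilon^{-2}$? The loss comes from the volume of a ball.
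\item \textbf{Flow of information.} Since we iterate, the estimate of one coefficient depends on data up to $\CO(\log(1/\epsilon))$ measurement radii away. The slower graph algorithm of~\cite{CAN} uses only one radius. Can an equally short argument do so at our cost?
\end{itemize}

\subsection*{Roadmap}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ineq} proves the two matrix inequalities, which involve no locality. Section~\ref{sec:protocol} builds the test and the algorithm. The appendices contain the gate count and a proof of the Lieb--Robinson bound.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation}
From here on we replace $H$ by $\beta H$. Thus
\[
\rho=e^{-H}/\tr e^{-H},\qquad h_\gamma\in[-\beta,\beta],\qquad\text{and the target error is }\beta\epsilon .
\]
The symbols $C$, $\CO(\cdot)$ and $\poly(\cdot)$ depend only on the geometric constants below, and $C$ may change from line to line. We write $X_G(u)=e^{iGu}Xe^{-iGu}$. Time counts one- and two-qubit gates and elementary operations on real numbers, including random draws.

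\subsection{The KMS norm}
We write $\|X\|$ for the operator norm and $\|X\|_p$ for the Schatten norms. A full-rank state $\rho$ satisfies $\|\rho^z\|_{1/\re z}=1$ for $0\le\re z\le1$. Its Kubo--Martin--Schwinger (KMS) norm is
\[
\|X\|_\rho=\|\rho^{1/4}X\rho^{1/4}\|_2 ,
\]
and H\"older's inequality gives $\|X\|_\rho\le\|X\|$.

\subsection{Interaction graphs and lattices}\label{sec:graphs}
The $P_\gamma$ are distinct non-identity Pauli strings of weight at most $q$. Write $\gamma\sim\gamma'$ if their supports meet, allowing $\gamma=\gamma'$. Each term has at most $d$ neighbours, so $|\Gamma|\le dn$. Let $\dist$ be the distance in this graph, and let $V(r)$ be the largest number of terms in a ball of radius $r$. Always $V(r)\le d^r$. A $D$-dimensional Hamiltonian, as defined in~\cite{CAN}, has $V(r)=\CO(r^D)$ for $r\ge1$, and this is the only property of lattices that we use.

\begin{lem}[Lieb--Robinson bound]\label{lem:LR}
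Let $A$ be a single-qubit Pauli on the support of $P_a$, and let $G=\sum_\gamma g_\gamma P_\gamma$ with $|g_\gamma|\le\beta$. For real $u$,
\[
\sum_\gamma e^{\dist(a,\gamma)}\,\big\|[P_\gamma,A_G(u)-A]\big\|\le C\beta|u|\,e^{6d\beta|u|}.
\]
The sum runs over the connected component of $a$; the commutator vanishes for all other terms.
\end{lem}
The standard proof is in Appendix~\ref{app:LR}.

\section{The identifiability inequality}\label{sec:ineq}

\subsection{Green's formula on a strip}
Let $w(z)=1/\cosh 2z$, and write $z=t+is$ with $|s|\le1/4$. Since $\re\cosh2z=\cosh2t\cos2s$ and $|\cosh 2z|\le\cosh2t$,
\begin{equation}\label{eq:w}
\re w(z)\ge\frac{\cos2s}{\cosh2t}>0,\qquad |w(z)|\le3e^{-2|t|}.
\end{equation}
The next lemma uses an expectation in $\rho$ to detect a path that violates the Heisenberg equation of $H$.

\begin{lem}[Identifiability inequality]\label{lem:green}
Let $B(z)$ be an entire matrix-valued function that is Hermitian for real $z$ and bounded on $|\im z|\le1$. Put $W=B'-i[H,B]$. Then
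\[
-\im\int_{\mathbb R+i/4}w(z)\tr\big[\rho\,B(z)^\dagger W(z)\big]\,dz\ \ge\ \frac18\|W(0)\|_\rho^2 .
\]
\end{lem}
\begin{proof}
Let $F(z)=\rho^{1/4+iz}B(z)\rho^{1/4-iz}$. Then $F'(z)=\rho^{1/4+iz}W(z)\rho^{1/4-iz}$ and $F(z)^\dagger=F(\bar z)$. Define
\[
\phi(z)=w(z)\tr[F(\bar z)F'(z)].
\]
On the upper edge $F(t+i/4)=\rho^{it}B(t+i/4)\rho^{1/2-it}$, and likewise for $F'$ and $W$. So there $\phi$ is the integrand in the statement. Call its integral $I$. As $\phi(\bar z)=\overline{\phi(z)}$, the integral along the lower edge is $\bar I$.

Only the factor $F(\bar z)$ fails to be holomorphic, so
\[
\tfrac12(\partial_t+i\partial_s)\phi=w(z)\tr[F'(\bar z)F'(z)]=w(z)\|F'(z)\|_2^2 .
\]
Integrate over $|s|\le1/4$. By \eqref{eq:w} and Cauchy's estimates, $\phi$ and its derivatives decay exponentially in $|t|$. The left side therefore integrates to $\frac i2(I-\bar I)=-\im I$. Taking real parts,
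\[
-\im I=\iint_{|s|\le1/4}\re w(z)\,\|F'(z)\|_2^2\,dt\,ds .
\]
The integrand is nonnegative. Keep only the disc $|z|\le1/4$, which has area $\pi/16$ and on which $\re w\ge3/4$. By the mean value property and convexity, the average of $\|F'\|_2^2$ over the disc is at least $\|F'(0)\|_2^2=\|W(0)\|_\rho^2$. Finally, $3\pi/64>1/8$.
\end{proof}

\subsection{Comparing two KMS norms}

\begin{lem}[Change of state]\label{lem:compare}
Let $\rho,\rho_0$ be full-rank states, let $\|X\|\le1$, and let $0<\theta\le1$. Then
\[
\|X\|_{\rho_0}^2\le\|X\|_\rho^{\theta}+\frac\theta2\,\|\log\rho-\log\rho_0\| .
\]
\end{lem}
\begin{proof}
On the strip $0\le\re z\le1/4$ consider
\[
f(z)=\tr\big[\rho^zX\rho^z\cdot\rho_0^{1/2-z}X^\dagger\rho_0^{1/2-z}\big],\qquad f(0)=\|X\|_{\rho_0}^2 .
\]
H\"older's inequality gives $|f|\le1$ on the whole strip. On $\re z=1/4$, Cauchy--Schwarz gives $|f|\le\|X\|_\rho\|X\|_{\rho_0}\le\|X\|_\rho$. By Hadamard's three-lines theorem, $|f(\theta/4)|\le\|X\|_\rho^\theta$.

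Differentiating $f$ inserts $\log\rho-\log\rho_0$ at one of the two places where, cyclically, a power of $\rho$ meets a power of $\rho_0$. So H\"older's inequality also gives $|f'|\le2\|\log\rho-\log\rho_0\|$. Integrate from $0$ to $\theta/4$.
\end{proof}

\section{The learning protocol}\label{sec:protocol}

\begin{cond}[Parameters]\label{cond}
Fix a small constant $c_1\in(0,1]$ and then a large constant $c_2$, as required in the proof of Lemma~\ref{lem:drift}. Set
\begin{itemize}
\item the smoothing width $\sigma=c_1/b$, and its cost $K=e^{1/(32\sigma^2)}=e^{\CO(b^2)}$;
\item the signal strength $\mu=(200d^2)^{-400d^4b}=e^{-\CO(b)}$;
\item the accuracy exponent $\ell=\log\big(c_2bK^2/(\mu\epsilon^2)\big)$, and the time cutoff $T=\ell+2\log(b/\beta)$;
\item the radius $r=\lceil\ell+6d\beta T\rceil$, and the volume $m=V(r)$.
\end{itemize}
Since $\beta\log(b/\beta)\le1$, we have $r=\CO(b\ell)=\CO(b^3+b\log(1/\epsilon))$.
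\end{cond}

\subsection{The test vector $Q$}
Fix a term $a$ and a single-qubit Pauli $A$ that anticommutes with $P_a$. Let $R\subseteq\Gamma$ be the ball of radius $r$ around $a$. A \emph{guess} is a vector $g\in[-\beta,\beta]^R$, with Hamiltonian $G=\sum_{\gamma\in R}g_\gamma P_\gamma$. Cut off and smooth the trajectory of $A$ under $G$:
\[
B(z)=\int_{\mathbb R}k(z-u)\chi(u)A_G(u)\,du,\qquad
k(z)=\frac{e^{-z^2/2\sigma^2}}{\sigma\sqrt{2\pi}},\qquad
\chi(u)=\min\{1,\max\{0,T-|u|\}\}.
\]
Since $|k(t+is)|=e^{s^2/2\sigma^2}k(t)$, the function $B$ meets the hypotheses of Lemma~\ref{lem:green}, and
\begin{equation}\label{eq:k}
|k(t+is)|\le K\,k(t),\qquad \|B(t+is)\|\le K\qquad(|s|\le1/4).
\end{equation}
Define $Q(g)\in\mathbb R^R$ by
\begin{equation}\label{eq:Q}
Q_\gamma(g)=\re\int_{\mathbb R+i/4}w(z)\tr\big[\rho\,B(z)^\dagger[B(z),P_\gamma]\big]\,dz .
\end{equation}
The unknown Hamiltonian enters only through $\rho$.

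\begin{lem}[$Q$ points away from the truth]\label{lem:drift}
Let $\eta\ge\beta\epsilon$, and let $g$ be a guess whose error $v=(g_\gamma-h_\gamma)_{\gamma\in R}$ satisfies $\|v\|_\infty\le2\eta$. Then
\[
\langle v,Q(g)\rangle\ \ge\ \mu\eta^2\Big(\mathbf 1\big[\,|v_a|>\eta/2\,\big]-\frac1{16}\Big).
\]
\end{lem}
\begin{proof}
Write $G-H=\Delta-H_{\rm out}$, where $\Delta=\sum_{\gamma\in R}v_\gamma P_\gamma$ and $H_{\rm out}=\sum_{\gamma\notin R}h_\gamma P_\gamma$.

\smallskip\noindent\textbf{Step 1: positivity.} Integration by parts gives $W:=B'-i[H,B]=i[\Delta,B]+E$, where
\[
E(z)=\int k(z-u)\Big(\chi'(u)A_G(u)-i\chi(u)[H_{\rm out},A_G(u)]\Big)du .
\]
We have $|\chi'(u)|\le e^{1+|u|-T}\le e\beta^2e^{|u|-\ell}$. Also $H_{\rm out}$ commutes with $A$, so for $|u|\le T$ Lemma~\ref{lem:LR} gives
\[
\|[H_{\rm out},A_G(u)]\|\le\beta e^{-r}\cdot C\beta|u|e^{6d\beta T}\le C\beta^2e^{|u|-\ell}.
\]
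By \eqref{eq:k} and $\sigma\le1$, it follows that $\|E(t+is)\|\le CK\beta^2e^{|t|-\ell}$ for $|s|\le1/4$.

Now apply Lemma~\ref{lem:green}. The term $i[\Delta,B]$ contributes exactly $\langle v,Q(g)\rangle$ to its left side. By \eqref{eq:w} and \eqref{eq:k}, the term $E$ contributes at most $CK^2\beta^2e^{-\ell}=C\mu\beta^2\epsilon^2/(c_2b)$. For large $c_2$ we obtain
\begin{equation}\label{eq:pos}
\langle v,Q(g)\rangle\ge\frac18\|W(0)\|_\rho^2-\frac{\mu\eta^2}{16},\qquad\text{and}\qquad\|E(0)\|\le\frac\eta4 .
\end{equation}
This proves the lemma when $|v_a|\le\eta/2$. Assume from now on that $|v_a|>\eta/2$.

\smallskip\noindent\textbf{Step 2: $W(0)$ is close to a local commutator.} We have
\begin{equation}\label{eq:comm}
[\Delta,A]=2\sum_{\gamma:\,P_\gamma A=-AP_\gamma}v_\gamma P_\gamma A .
\end{equation}
The sum contains $a$ and involves only neighbours of $a$, so $\|[\Delta,A]\|\le4d\eta$. By $1-\chi(u)\le|u|$ and Lemma~\ref{lem:LR},
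\begin{equation}\label{eq:growth}
\|[\Delta,\chi(u)A_G(u)-A]\|\le\|[\Delta,A_G(u)-A]\|+4d\eta|u|\le C\eta\,b|u|\,e^{6db|u|}.
\end{equation}
Average against $k(u)$, that is, put $bu=c_1x$ with $x$ standard normal. For small $c_1$,
\begin{equation}\label{eq:close}
\|[\Delta,B(0)-A]\|\le C\eta\,c_1\,\mathbb E\big[|x|e^{6d|x|}\big]\le\eta/4 .
\end{equation}
With \eqref{eq:pos}, this gives $\|W(0)-i[\Delta,A]\|\le\eta/2$.

\smallskip\noindent\textbf{Step 3: the KMS norm of $W(0)$.} Obtain $H_0$ from $H$ by deleting the terms within distance $2$ of $a$, and let $\rho_0=e^{-H_0}/\tr e^{-H_0}$. Then $\|H-H_0\|\le d^2b$. The logarithms of the two partition functions differ by at most the same amount, so $\|\log\rho-\log\rho_0\|\le2d^2b$.

The state $\rho_0$ acts trivially on every qubit that occurs in \eqref{eq:comm}. Hence the operators $P_\gamma A$ in that sum are orthonormal for $\|\cdot\|_{\rho_0}$, and $\|[\Delta,A]\|_{\rho_0}\ge2|v_a|\ge\eta$. By Step~2, the operator $X=W(0)/(5d\eta)$ satisfies
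\[
\|X\|\le1,\qquad \|X\|_{\rho_0}\ge\frac1{10d}.
\]
Lemma~\ref{lem:compare} with $\theta=1/(200d^4b)$ gives $\|X\|_\rho^\theta\ge1/(200d^2)$, which says that $\|X\|_\rho^2\ge\mu$. Thus $\|W(0)\|_\rho^2\ge25\mu\eta^2$, and \eqref{eq:pos} finishes the proof.
\end{proof}

\subsection{Measuring the test vector}

\begin{lem}[One-copy estimator]\label{lem:measure}
Let $M=6K^2m$. Given a guess $g$ and one copy of $\rho$, we can produce a random vector $\widehat Q\in\mathbb R^R$ with
\[
\|\widehat Q\|_1\le M,\qquad \|\mathbb E\widehat Q-Q(g)\|_1\le\mu\beta\epsilon/32 .
\]
This takes time $\poly(m,r)$ and touches only ancillas and the qubits of the terms in $R$.
\end{lem}
\begin{proof}
Draw $t$ with density $e^{-2|t|}$, and then draw $u,u'$ independently with density $k(t-\cdot)$. With $z=t+i/4$, expanding $B$ in \eqref{eq:Q} gives
\[
Q_\gamma(g)=\mathbb E\,\re\Big(\zeta\,\tr\big[\rho\,A_G(u)[A_G(u'),P_\gamma]\big]\Big),\qquad
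\zeta=\frac{w(z)\,\overline{k(z-u)}\,k(z-u')\,\chi(u)\chi(u')}{e^{-2|t|}\,k(t-u)\,k(t-u')} .
\]
By \eqref{eq:w} and \eqref{eq:k}, $|\zeta|\le3K^2$. If $\zeta=0$, output $0$. Otherwise $|u|,|u'|\le T$. Draw $\gamma\in R$ uniformly, and let a fair coin choose between the unitaries
\[
U=A_G(u)A_G(u')P_\gamma\qquad\text{and}\qquad U=-A_G(u)P_\gamma A_G(u').
\]
Apply $(\zeta/|\zeta|)U$ controlled on an ancilla in the state $|+\rangle$, and measure the ancilla in the basis $|\pm\rangle$. This Hadamard test returns $y=\pm1$ with mean $\re(\zeta\tr[\rho U])/|\zeta|$. Output the vector with entry $2|R||\zeta|y$ at $\gamma$ and zeros elsewhere. It has mean $Q(g)$ and norm at most $M$.

Only the Paulis and the phase need to be controlled, so the circuit uses four ordinary evolutions under $G$. Simulating each to diamond-norm error $\epsilon'=\mu\beta\epsilon/(128M)$ moves the mean by at most $4M\epsilon'$. Appendix~\ref{app:gates} counts the gates.
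\end{proof}

\subsection{The algorithm}

\begin{alg}[Local descent with halving]\label{alg}
Set
\[
J=\lceil\log_2(1/\epsilon)\rceil,\qquad p=\frac{\delta}{J|\Gamma|},\qquad N=\Big\lceil\frac{32M^2\,(m+8\log(1/p))}{(\mu\beta\epsilon)^2}\Big\rceil .
\]
Start from $\bar h=0$ and $\eta=\beta$. Perform the following round $J$ times, and output $\bar h$.
\begin{enumerate}
\item (Descend) For each $a\in\Gamma$, with its own ball $R$, start at $g^1=\bar h|_R$. For $j=1,\dots,N$, obtain $\widehat Q^j$ by applying Lemma~\ref{lem:measure} to $g^j$ and a fresh copy of $\rho$. Put
\[
g^{j+1}=\Pi\big(g^j-\alpha\widehat Q^j\big),\qquad\alpha=\frac{\eta\sqrt m}{M\sqrt N},
\]
where $\Pi$ clips each coordinate $\gamma$ to $[\bar h_\gamma-\eta,\bar h_\gamma+\eta]\cap[-\beta,\beta]$. Let $h'_a$ be a median of $g^1_a,\dots,g^N_a$.
\item (Update) Replace $\bar h$ by $h'$ and $\eta$ by $\eta/2$.
\end{enumerate}
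\end{alg}

\begin{lem}[One round halves the error]\label{lem:round}
Suppose that a round starts with $\|\bar h-h\|_\infty\le\eta$ and $\eta\ge\beta\epsilon$. Then, for each $a$, we have $|h'_a-h_a|\le\eta/2$ with probability at least $1-p$.
\end{lem}
\begin{proof}
Let $v^j=g^j-h|_R$. The map $\Pi$ is the projection onto a box that contains $h|_R$ and has sides at most $2\eta$. So $\|v^j\|_\infty\le2\eta$, and
\[
\|v^{j+1}\|_2^2\le\|v^j\|_2^2-2\alpha\langle v^j,\widehat Q^j\rangle+\alpha^2M^2 .
\]
Summing over $j$ and using $\|v^1\|_2^2\le m\eta^2$ gives the regret bound
\[
\sum_{j=1}^N\langle v^j,\widehat Q^j\rangle\le\eta M\sqrt{mN}.
\]
Each summand lies in $[-2\eta M,2\eta M]$. By Lemmas~\ref{lem:drift} and~\ref{lem:measure}, its mean given the earlier steps is at least $\mu\eta^2(\mathbf 1[|v^j_a|>\eta/2]-1/8)$. By the Azuma--Hoeffding inequality, with probability at least $1-p$ the sum of these conditional means exceeds the sum itself by at most $\eta M\sqrt{8N\log(1/p)}$. In that event the number $N_{\rm bad}$ of indices $j\le N$ with $|v_a^j|>\eta/2$ obeys
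\[
\mu\eta^2\Big(N_{\rm bad}-\frac N8\Big)\le\eta M\sqrt N\Big(\sqrt m+\sqrt{8\log(1/p)}\Big)\le\mu\eta^2\,\frac N4 .
\]
So $N_{\rm bad}<N/2$, and the median is within $\eta/2$ of $h_a$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:graph} and~\ref{thm:lattice}]
\textbf{Precision.} Every round of Algorithm~\ref{alg} has $\eta\ge\beta2^{1-J}\ge\beta\epsilon$. By Lemma~\ref{lem:round} and a union bound over terms and rounds, the final error is at most $\beta2^{-J}\le\beta\epsilon$ with probability at least $1-\delta$.

\smallskip\noindent\textbf{Sample complexity.} The descents for $a$ and $a'$ use disjoint qubits if $\dist(a,a')>2r+1$. Colour $\Gamma$ greedily with $V(2r+1)\le dm^2$ colours so that terms of one colour are this far apart. Within a round, let all descents of one colour take their $j$-th step on the same copy. Measurements on other qubits do not change the marginal law of a given descent, and the union bound needs nothing more. Since $J=\CO(r)$, the number of copies is at most
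\begin{equation}\label{eq:cost}
dm^2JN\le\frac{K^4}{\mu^2}\cdot\frac{\poly(m,r)}{\beta^2\epsilon^2}\,\log\frac n\delta .
\end{equation}

\noindent\textbf{Runtime.} There are $|\Gamma|JN\le dnJN$ steps, each of cost $\poly(m,r)$. The medians take linear time, and the balls and the colouring take time $n\poly(m,r)$. The total is $n$ times a bound of the form \eqref{eq:cost}.

\smallskip\noindent\textbf{Geometry.} We have $K^4/\mu^2=e^{\CO(b^2)}$ and $r=\CO(b^3+b\log(1/\epsilon))$. In general $m\le d^r=e^{\CO(b^3)}\epsilon^{-\CO(b)}$, which gives Theorem~\ref{thm:graph}. On a lattice $m=\CO(r^D)$, which gives Theorem~\ref{thm:lattice}.
\end{proof}

\subsection{A linear exponent on lattices}
The following is not needed for the theorems of~\cite{CAN}. It shows that the same proof reaches the temperature dependence of \cite[Theorem~1.1]{Yang}, once we limit the bandwidth of the kernel as that paper does.

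\begin{cor}[Linear exponent]\label{cor:linear}
Theorem~\ref{thm:lattice} holds with $e^{\CO(b)}$ in place of $e^{\CO(b^2)}$.
\end{cor}
\begin{proof}
Use the kernel $k(z)=Z^{-1}e^{-z^2}\operatorname{sinc}^{2D+4}(z/\sigma)$, where $\operatorname{sinc}z=(\sin z)/z$ and $Z\ge\sigma/C$ makes $k$ a probability density on $\mathbb R$. It is entire and even. The only estimates that depended on the kernel were \eqref{eq:k} and \eqref{eq:close}.

As $|\operatorname{sinc}z|\le e^{|\im z|}$, the function $B$ is again bounded on horizontal strips. Moreover \eqref{eq:k} holds with a new $K=e^{\CO(b)}$ and with the density $e^{-t^2}/\sqrt\pi$ in place of $k(t)$. In Lemma~\ref{lem:measure} we use this density for drawing $u,u'$ and in the denominator of $\zeta$.

For \eqref{eq:close}, split $\Delta$ at distance $j=\lceil6d\beta|u|\rceil$ from $a$. Treat the far terms by Lemma~\ref{lem:LR}, and the at most $V(j)$ near terms by $\|A_G(u)-A\|\le2d\beta|u|$. This improves the right side of \eqref{eq:growth} to $C\eta\,b|u|(1+b|u|)^D$. Its average against $k$ is at most
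\[
C\eta c_1\int|x|(1+|x|)^D\operatorname{sinc}^{2D+4}(x)\,dx\le\eta/4
\]
for small $c_1$. Define $\ell,T,r,m$ from the new $K$ as in Condition~\ref{cond}, and apply \eqref{eq:cost}.
\end{proof}

\appendix
\section{Gate count}\label{app:gates}
We use the following result of Berry, Childs, Cleve, Kothari and Somma~\cite{BCCKS}. If $G=\sum_\gamma g_\gamma P_\gamma$ has at most $m$ Pauli terms of constant weight and $|u|\sum_\gamma|g_\gamma|\le\tau$, then $e^{-iGu}$ can be implemented to error $\epsilon'$ by an efficiently constructible circuit of size $\poly(m,\tau,\log(1/\epsilon'))$.

In Lemma~\ref{lem:measure} we have $\tau=m\beta T\le mr$ and $\log(1/\epsilon')=\CO(\ell+\log m+\log(b/\beta))$. For $\beta\ge1$ the size is therefore $\poly(m,r)$.

For $\beta<1$ we must avoid a factor $\log(1/\beta)$. The single product $\prod_\gamma e^{-ig_\gamma P_\gamma u}$ has $\CO(m)$ gates and error at most $\tau^2$, so we use it if $\tau^2\le\epsilon'$. Otherwise $\beta T^2>\mu\epsilon/(128Mm^2)$. Since $\beta T^2\le C\sqrt\beta\,\ell^2$, this forces $\log(1/\beta)=\CO(\ell+\log m)$, and the circuit of~\cite{BCCKS} again has size $\poly(m,r)$.

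\section{The Lieb--Robinson estimate}\label{app:LR}
\begin{proof}[Proof of Lemma~\ref{lem:LR}]
We follow the usual argument~\cite{LR,NS}. Put $X=i[G,A]$ and $Y_\gamma(t)=[P_\gamma,X_G(t)]$. Let $G_\gamma$ be the sum of the terms of $G$ that neighbour $\gamma$. Since $G-G_\gamma$ commutes with $P_\gamma$,
\[
Y_\gamma'(t)=i[G-G_\gamma,Y_\gamma(t)]+i\big[P_\gamma,[G_\gamma,X_G(t)]\big].
\]
The first term generates a unitary conjugation. Hence, for $t\ge0$,
\[
\|Y_\gamma(t)\|\le\|Y_\gamma(0)\|+2\beta\sum_{\gamma'\sim\gamma}\int_0^t\|Y_{\gamma'}(t')\|\,dt' .
\]
So $L(t)=\sum_\gamma e^{\dist(a,\gamma)}\|Y_\gamma(t)\|$ satisfies $L(t)\le L(0)+2ed\beta\int_0^tL$. Gr\"onwall's inequality gives $L(t)\le L(0)e^{6d\beta|t|}$, and negative times are symmetric. The operator $X$ has norm at most $2d\beta$ and commutes with every $P_\gamma$ at distance more than $2$ from $a$, so $L(0)\le C\beta$. The lemma follows from $A_G(u)-A=\int_0^uX_G(t)\,dt$.
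\end{proof}

\end{document}
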